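# Policy Improvement for POMDPs using Polylogarithmically Many Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many trials are needed to find a near-best finite-state controller for an unknown POMDP. We assume only that the world has at most $S$ hidden states and that its laws do not change with time. For trials of length $T$, accuracy $\varepsilon$, and controllers with $d$ free parameters, the answer for every sufficiently large fixed $S$ is $(\log T)^d/\varepsilon^2$, up to powers of $\log\log T$ and $\log(1/\varepsilon)$. At fixed accuracy it is $(S\log T)^d$, up to a factor $\log(S\log T)$, for $S$ as large as a small power of $T$. The upper bounds come from a normalized estimator that evaluates all controllers from the returns of one fixed list. The lower bounds hold for every learning algorithm. We also extend the estimator to controllers that change arbitrarily at each time step. Even the deterministic ones are exponentially many, yet all can be evaluated from a number of trials polylogarithmic in $T$.

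## 1 Introduction

An agent is placed in an unknown partially observable Markov decision process (POMDP) for a series of trials, each lasting $T$ steps. Afterward it must supply a policy that does about as well as the best controller with a given amount of memory. We ask how many trials this takes. We are most interested in small worlds with long trials. The load-unload problem of [Shelton, 2001], with nine states and one hundred steps, is an example.

[Shelton, 2001] uses normalized importance sampling to estimate the return of every finite-state controller from one set of trials, and reports large savings in experiments. The general guarantees for such reuse of histories, as in [Kearns et al., 1999] and [Peshkin and Mukherjee, 2001], are exponential in $T$. The reason is that a likelihood ratio has one factor for each time step, however small the world is.

The cost of long trials is now well understood when the state is visible. Answering a question of [Jiang and Agarwal, 2018], [Wang et al., 2020] shows that it is at most polylogarithmic, and [Li et al., 2021, Zhang et al., 2022] remove it altogether. With hidden state the cost is exponential if the number of states grows with $T$ [Krishnamurthy et al., 2016]. Positive results typically need extra information. [Liu et al., 2022] obtains polynomial bounds when the observations are informative about the state, and [Zhou et al., 2023] obtains nearly horizon-free bounds for mixtures of MDPs when the hidden component is revealed after each trial. The closest work on policy search is [Dann et al., 2021], which needs $T^{O(r)}$ trials for stationary policies in an MDP of rank $r$.

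We make no assumption about observability or mixing. For stationary controllers we show that the cost is a power of $\log T$ whose exponent is exactly the number of parameters. Thus the polylogarithmic bounds for MDPs survive the hiding of the state, while the horizon-independent bounds do not. At fixed accuracy, the upper bound follows quickly from a perturbation lemma of [Zhang et al., 2022]. To our knowledge the matching lower bound and the $\varepsilon^{-2}$ rate are new. For controllers that depend on time, we show that the cost is still polylogarithmic, but that the exponent must now grow with the size of the world.

Section 2 builds the estimators. Section 3 bounds their error by extending the return to complex probabilities. Section 4 constructs worlds that are hard for every algorithm. We close with the gaps that remain.

## 2 Estimators

### 2.1 Notation

A *world* has at most $S\ge2$ hidden states, a finite observation set $X$, and a finite action set $A$ with $|A|\ge2$. The first state is drawn from a distribution $\mu$. At time $t$ the agent sees $x_t\sim O(\cdot|s_t)$ and chooses $a_t$. The reward $r_t\in[0,1]$ and the next state are then drawn from a law depending only on $(s_t,a_t)$, with state marginal $p(\cdot|s_t,a_t)$. Trials last $T\ge3$ steps. We assume that the return $R=\sum_t r_t$ is at most 1 under every policy. This covers both average rewards and a single large reward. Let $V(\pi)=E[R|\pi]$. The learner knows only $S$, $X$, $A$, and $T$.

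We use the controllers of [Shelton, 2001]. The memory takes values in $\{1,\dots,m\}$ and starts at 1. Given observation $x$ and memory $i$, the controller independently draws an action from $\pi_a(x,i,\cdot)$ and a new memory from $\pi_m(x,i,\cdot)$. We call these distributions its *rows*. A *stationary* controller uses the same rows throughout, and so has

$$d=|X|\,m\,(|A|+m-2)$$

free parameters. For load-unload, $d=20$. A *timed* controller may use different rows at every step. With $m=1$, timed controllers already include all fixed action sequences and all time-dependent reactive policies.

The pair (state, memory) is a Markov chain with transition matrix

$$P\big((s,i),(s',j)\big)=\sum_{x,a}O(x|s)\,\pi_a(x,i,a)\,\pi_m(x,i,j)\,p(s'|s,a).\tag{1}$$

Throughout, $\varepsilon,\delta\in(0,1/2]$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $|X|$, $|A|$, and $m$. In results about timed controllers they may also depend on $S$.

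### 2.2 Weights from Function Approximation

[Shelton, 2001] motivates importance weights by approximating a function on the space of histories. We approximate a function on the space of policies instead. The next lemma is the barycentric spanner argument of [Awerbuch and Kleinberg, 2004].

**Lemma 1.** *Let $\Pi$ be a set of policies, and let $\psi:\Pi\to\mathbb R^k$ be bounded with first coordinate 1. Suppose that for every world there is a vector $\phi$ with $|V(\pi)-\langle\phi,\psi(\pi)\rangle|\le\eta$ on $\Pi$. Then there are at most $k$ policies $\pi^j\in\Pi$, and weights $w_j(\pi)\in[-2,2]$ summing to 1, such that in every world*

$$\Big|V(\pi)-\sum_j w_j(\pi)V(\pi^j)\Big|\le3k\eta\qquad\text{for all }\pi\in\Pi .$$

*Proof.* Among bases of the span of $\psi(\Pi)$ drawn from $\psi(\Pi)$, choose one whose absolute determinant is at least half the supremum. Write $\psi(\pi)=\sum_jw_j(\pi)\psi(\pi^j)$. Cramer's rule gives $|w_j|\le2$, and the first coordinate gives $\sum_jw_j=1$. The error is at most $(1+2k)\eta$. ∎

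We run each $\pi^j$ repeatedly, record its average return $\bar R^j$, and use

$$\hat V(\pi)=\sum_jw_j(\pi)\bar R^j.\tag{2}$$

The estimate is normalized, although its weights may be negative. It stores one average for each listed policy and no histories.

Suppose we apply the lemma to several sets $\Pi$, listing $J$ policies in all. By Hoeffding's inequality,

$$J\,\big\lceil18k^2\varepsilon^{-2}\log(2J/\delta)\big\rceil\tag{3}$$

trials make every $\bar R^j$ accurate to $\varepsilon/(6k)$ with probability at least $1-\delta$. On that event all the estimates have error at most $3k\eta+\varepsilon/3$. It remains to find good features $\psi$.

### 2.3 Log-Odds Coordinates

We describe a positive row $(p_0,p_1,\dots)$ by the coordinates $\log(p_j/p_0)$. To *floor* a row of length $b$ at $\kappa$ is to mix it with the uniform distribution, giving the latter weight $\kappa$. This moves the row by at most $\kappa$ in total variation and puts its coordinates in $[-\log(b/\kappa),\log(b/\kappa)]$.

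Our estimator for stationary controllers floors all rows at $\kappa=\varepsilon/(6T)$. A trial uses $2T$ rows, so by coupling this changes $V$ by at most $\varepsilon/3$. The floored controllers lie in a box in $\mathbb R^d$ of side $O(\log(T/\varepsilon))$. We cover this box by cubes of side $\rho$. On each cube we apply Lemma 1, taking as features the monomials of degree at most $\ell$ in the offset from its center. Section 3 chooses $\rho$ and $\ell$. The main point will be that $\rho$ need not depend on $T$.

### 2.4 Adding Time

A timed controller has $dT$ parameters, which is too many to cover by cubes. We cover the space of worlds instead. The rows $O(\cdot|s)$ and $p(\cdot|s,a)$ have

$$D=S(|X|-1)+S|A|(S-1)$$

log-odds coordinates, which we collect in $\theta$. If $\bar r(s,a)$ is the mean reward, then

$$V(\pi)=\sum_{s_0,s,a}\mu(s_0)\,\bar r(s,a)\,F_{s_0,s,a}(\theta,\pi),\tag{4}$$

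where $F_{s_0,s,a}$ is the expected number of uses of $(s,a)$ in a trial starting at $s_0$.

We cover the floored worlds by cubes of side $\rho$. The features of $\pi$ are the constant 1 and the Taylor coefficients, up to degree $\ell$, of all the functions $F_{s_0,s,a}(\cdot,\pi)$ at the centers of all the cubes. These can be computed without knowing the true world, and their number does not depend on the number of parameters of $\pi$.

## 3 Estimator Properties

Let $\Lambda=\log\big((S\log T)/\varepsilon\big)$.

**Theorem 1.** *With suitable $\rho$ and $\ell$, the estimator of section 2.3 is, with probability at least $1-\delta$, within $\varepsilon$ of $V(\pi)$ for all stationary controllers simultaneously. Either of the following numbers of trials suffices:*

$$\text{(a)}\quad C\,\frac{\big(S^3\log(T/\varepsilon)\big)^d}{\varepsilon^2}\,\Lambda^{3d}\Big(\Lambda+\log\frac1\delta\Big),\qquad\quad\text{(b)}\quad C\,\frac{\big(S\log(T/\varepsilon)\big)^d}{\varepsilon^{d+2}}\Big(\Lambda+\log\frac1\delta\Big).$$

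**Theorem 2.** *With suitable parameters, the estimator of section 2.4 gives the same guarantee for all timed controllers simultaneously, using at most*

$$C\,\varepsilon^{-2}\,\big(\log(T/\varepsilon)\big)^{3D(Sm+2)+1}\log(2/\delta)$$

*trials.*

Theorems 1(a) and 2 both rest on bounding the return at complex values of the coordinates. Call a complex matrix $Q$ a *$\gamma$-perturbation* of a stochastic matrix $P$ if its rows sum to 1 and

$$|Q_{jk}-P_{jk}|\le\gamma P_{jk}\qquad\text{for all }j,k.$$

We use two elementary facts.

First, add complex numbers of modulus at most $\rho\le1/10$ to the coordinates of a row. The row still sums to 1, and each entry changes by a relative amount of at most $2(e^\rho-1)/(2-e^\rho)\le5\rho/2$. Each term of equation 1 has two factors from the controller and two from the world. Moving either set of coordinates in this way therefore gives a $6\rho$-perturbation of $P$.

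Second, suppose $f(y)$ is holomorphic and bounded by $B$ for $\|y\|_\infty\le\rho$. Apply Cauchy's estimate to $\zeta\mapsto f(\zeta y)$. For $\|y\|_\infty\le\rho/2$, it bounds the homogeneous Taylor term of degree $j$ by $B2^{-j}$. The Taylor polynomial $f_\ell$ of degree $\ell$ thus satisfies

$$|f(y)-f_\ell(y)|\le B2^{-\ell}\qquad\text{for }\|y\|_\infty\le\rho/2.\tag{5}$$

### 3.1 Stationary Controllers

Taking absolute values path by path bounds the entries of $Q^T$ by $(1+\gamma)^T$. This is the same growth that afflicts a likelihood ratio. The next two lemmas show that the paths cancel almost completely. The use of fractions with small denominators in the first echoes the study of eigenvalues of stochastic matrices in [Dmitriev and Dynkin, 1946, Karpelevich, 1951].

**Lemma 2.** *Let $Q$ be a $\gamma$-perturbation of an $n\times n$ stochastic matrix $P$, with $\gamma<1/(2n^3)$. Then every eigenvalue of $Q$ has modulus at most 1.*

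*Proof.* Suppose $Qu=\lambda u$ with $u\ne0$ and $|\lambda|>1$. Let $I=\{j:u_j\ne0\}$. For $j\in I$ put $z_{jk}=u_k/(\lambda u_j)$, so that

$$\sum_kQ_{jk}(z_{jk}-1)=0.\tag{6}$$

Call an angle $\omega\in(-\pi/2,\pi/2)$ *bad for $j$* if $\mathrm{Re}\,[e^{-\mathrm i\omega}(z_{jk}-1)]<0$ for every $k$ with $P_{jk}>0$.

If $\omega<\omega'$ are both bad for $j$, these numbers $z_{jk}-1$ lie in an open sector of angle $\pi-(\omega'-\omega)$. Multiplication by $Q_{jk}\neq0$ turns each by at most $\arcsin\gamma\le\pi\gamma/2$. If $\omega'-\omega\ge\pi\gamma$, the nonzero terms of equation 6 would all lie in one open half-plane bounded by a line through 0, which is impossible. So the angles bad for $j$ lie in an interval of length $\pi\gamma$.

Let $\omega_0=\pi/(2n^2)$. Since $n\pi\gamma<\omega_0$, each of the intervals $(0,\omega_0)$ and $(-\omega_0,0)$ contains an angle that is bad for no $j$.

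Fix such an angle $\omega$. Each $j\in I$ has a successor $k$ with $\mathrm{Re}\,[e^{-\mathrm i\omega}z_{jk}]\ge\cos\omega>0$, and in particular $k\in I$. Following successors leads to a cycle of some length $q\le n$. Write the numbers $z_{jk}$ along it as $b_le^{\mathrm i(\omega+\beta_l)}$, where $|\beta_l|<\pi/2$ and $b_l\cos\beta_l\ge\cos\omega$. Their product is $\lambda^{-q}$. Comparing moduli gives

$$\prod_l\cos\beta_l>(\cos\omega)^q .$$

Since $\log\cos$ is concave, the mean $\bar\beta$ of the $\beta_l$ has $|\bar\beta|<|\omega|$. Hence $\chi=\omega+\bar\beta$ lies strictly between $0$ and $2\omega$. Comparing arguments shows that $\chi+\arg\lambda$ is an integer multiple of $2\pi/q$.

Do this for both signs of $\omega$. We obtain $\chi_+$ and $\chi_-$ with

$$0<\chi_+-\chi_-<4\omega_0=2\pi/n^2 .$$

But their difference is an integer multiple of $2\pi/(q_+q_-)\ge2\pi/n^2$, a contradiction. ∎

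**Lemma 3.** *Let $P$ be an $n\times n$ stochastic matrix with an absorbing state $*$, and let $\nu$ be a probability row vector. If $Q$ is a $\gamma$-perturbation of $P$ with $\gamma\le1/(4(n+1)^3)$, then $|(\nu Q^T)(*)|\le C\log T$ for an absolute constant $C$.*

*Proof.* For $|\zeta|<1$ let $Q_\zeta=P+2\zeta(Q-P)$. This is a $\gamma'$-perturbation with $\gamma'<1/(2(n+1)^3)$, and $*$ remains absorbing. By Lemma 2,

$$G(\zeta,z)=(1-z)\big(\nu(I-zQ_\zeta)^{-1}\big)(*)$$

is holomorphic for $|\zeta|,|z|<1$. Its coefficient of $z^t$ is the total weight of the paths that start from $\nu$ and first reach $*$ at step $t$. In particular, $|G(0,z)|\le1$.

Fix $a\in(0,1]$ and add a new absorbing state. In both $P$ and $Q_\zeta$, replace the row of $*$ so that it restarts from $\nu$ with probability $a$ and otherwise enters the new state. Lemma 2 applies to the enlarged matrices. The generating function $U(z)$ of the weights of paths from $*$ to $*$ therefore converges for $|z|<1$. Splitting at the first return gives $U=1+azGU$. Hence $azG\ne1$.

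As $a$ was arbitrary, $1-zG$ avoids $(-\infty,0]$. For fixed $z$, its principal square root $h(\zeta)$ is holomorphic with positive real part, and $|h(0)|\le\sqrt2$. Carathéodory's inequality for such functions gives

$$|h(1/2)|\le|\mathrm{Im}\,h(0)|+3\,\mathrm{Re}\,h(0)\le\sqrt{20}.$$

Thus $|zG(1/2,z)|\le21$ for all $|z|<1$.

Finally, $(\nu Q^T)(*)$ is the coefficient of $z^T$ in $G(1/2,z)/(1-z)$. Apply Cauchy's formula on the circle $|z|=1-1/T$. There $|z|^{-T-2}=O(1)$ and $\oint|dz|/|1-z|=O(\log T)$. ∎

*Proof of Theorem 1.* For (a), we first turn the return into a probability. Add an absorbing state $*$ to the chain of equation 1, entered at step $t$ with probability $\alpha r_t$, where $0<\alpha\le1$. Let $f$ be $1/\alpha$ times the probability of absorption within $T$ steps. Since $R\le1$,

$$\alpha R-\alpha^2/2\le1-\prod_t(1-\alpha r_t)\le\alpha R ,$$

and so $|f-V|\le\alpha/2$.

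The new chain has $Sm+1$ states. Outside the row of $*$, its entries are still nonnegative combinations of products $\pi_a\pi_m$. Take $\rho=1/(24(Sm+2)^3)$. By Lemma 3, $|f|\le C\alpha^{-1}\log T$ at complex offsets of size at most $\rho$ from any real point.

Set $\alpha=2^{-\ell/2}$. By equation 5, on each cube $V$ is within $\eta=C2^{-\ell/2}\log T$ of a polynomial of degree $\ell$. There are $k\le(\ell+1)^d$ features, so some $\ell=O(\Lambda)$ makes $3k\eta\le\varepsilon/3$. Flooring, approximation, and sampling then each contribute at most $\varepsilon/3$. There are $O\big((S^3\log(T/\varepsilon))^d\big)$ cubes, each listing at most $k$ policies, and equation 3 gives (a).

For (b), we use the multiplicative performance difference lemma of [Zhang et al., 2022]. It states that if two transition matrices on $n$ states agree entrywise to a factor $e^{\gamma}$, then the expected totals of any nonnegative reward, over any horizon, agree to a factor $e^{4n\gamma}$.

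A real change of at most $\rho$ in each coordinate changes the entries of equation 1 by a factor of at most $e^{4\rho}$. It changes the mean reward at each $(s,i)$ by a factor of at most $e^{2\rho}$. So $V$ changes by a factor of at most $e^{(16Sm+2)\rho}$. Take $\rho=c\varepsilon/S$ and $\ell=0$, and apply equation 3. ∎

### 3.2 Timed Controllers

Eigenvalues no longer help when the matrices change at each step. We use instead a theorem from pseudorandomness, closely related to the coin problem of [Brody and Verbin, 2010].

A *width-$n$ branching program* is a function $B(\sigma)$ of $\sigma\in\{\pm1\}^T$ given by one entry of a product $B_1(\sigma_1)\cdots B_T(\sigma_T)$ of $n\times n$ stochastic matrices with entries 0 and 1. Let $\hat B(I)=E_\sigma[B(\sigma)\prod_{t\in I}\sigma_t]$, with $\sigma$ uniform. [Chattopadhyay et al., 2018] proves that, for an absolute constant $C_0\ge1$ and all $k\ge1$,

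$$\sum_{|I|=k}|\hat B(I)|\le(C_0\log T)^{nk}.\tag{7}$$

See also [Forbes and Kelley, 2018, Theorem 3.2].

**Lemma 4.** *For $t=1,\dots,T$, let $Q_t$ be a $\gamma$-perturbation of an $n\times n$ stochastic matrix $P_t$, where $\gamma=\frac14(C_0\log T)^{-n}$. Then every entry of $Q_1\cdots Q_T$ has modulus at most 2.*

*Proof.* Write $Q_t=P_t+\gamma(E_t+\mathrm iE_t')$ with $E_t$ and $E'_t$ real. Then $P_t\pm E_t$ and $P_t\pm E'_t$ are stochastic. The matrix $Q_t$ is the average of $P_t+2\gamma E_t$ and $P_t+2\mathrm i\gamma E'_t$, and each of these has the form

$$P+zE=\sum_{\sigma=\pm1}\frac{1+\sigma z}{2}\,(P+\sigma E),\qquad|z|=2\gamma.$$

Every stochastic matrix is a convex combination of stochastic matrices with entries 0 and 1. So each entry of the product is a convex combination of numbers

$$\sum_{\sigma}B(\sigma)\prod_t\frac{1+\sigma_tz_t}{2}=\sum_I\hat B(I)\prod_{t\in I}z_t ,$$

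where $B$ is a width-$n$ branching program and $|z_t|=2\gamma$. By equation 7, each has modulus at most $\sum_{k\ge0}2^{-k}=2$. ∎

*Proof of Theorem 2.* Let $n=Sm$ and $\rho=\frac1{24}(C_0\log T)^{-n}$. The probability of using $(s,a)$ at time $t$ is an entry of a product of $T$ stochastic matrices of size $n$. The first $t-1$ come from equation 1. The next moves to one of two fixed states according to whether $(s_t,a_t)=(s,a)$. The rest are identities.

A complex offset of size at most $\rho$ in $\theta$ gives a $6\rho$-perturbation of each matrix. Lemma 4 then gives $|F_{s_0,s,a}|\le2T$, for every timed controller.

Flooring the world at $\kappa$ changes the right side of equation 4 by at most $2T^2\kappa$. Let $y$ be the offset of the floored world from the center of its cube. On the features belonging to that cube, let $\phi$ consist of the products of $\mu(s_0)\bar r(s,a)$ with the monomials in $y$. Let $\phi$ be zero elsewhere. By equation 5, Lemma 1 applies with

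$$\eta=2T^2\kappa+2S|A|T2^{-\ell}.$$

For $u=c\varepsilon/T$, we can make $\eta\le u^2$ with $\log(1/\kappa)$ and $\ell$ both $O(\log(1/u))$. There are then $O(\log(1/u)^{D(n+1)})$ cubes and $k=O(\log(1/u)^{D(n+2)})$ features, where the implied constants do not depend on $c$. For small enough $c$ we have $3k\eta\le2\varepsilon/3$. Equation 3 with $J\le k$ finishes the proof. ∎

## 4 Hard Problems

### 4.1 Reinforcement Learning Algorithms

Either estimator gives a learning algorithm. Run it with accuracy $\varepsilon/3$, and output a controller whose estimate is within $\varepsilon/3$ of the supremum.

We compare this with arbitrary algorithms. These may run any history-dependent policy on each trial, chosen using all earlier data, and may output any policy. We say that an algorithm *learns* a class if, in every world, with probability at least $2/3$ its output has expected return at least that of the best member of the class minus $\varepsilon$.

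**Theorem 3.** *Let $\varepsilon\le c$ and $C\le S\le T^c$. Every algorithm that learns the stationary controllers uses at least $c\,(S\log T)^d/\varepsilon^2$ trials.*

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. For $S\ge C_1$, $\varepsilon\le c$, and $T\ge C$, every algorithm that learns the timed controllers uses at least $c\,(\log T)^{\lfloor S/C_1\rfloor}/\varepsilon^2$ trials. This holds even if $|X|=m=1$ and $|A|=2$.*

Theorem 3 matches Theorem 1(a) in $T$ and $\varepsilon$, and Theorem 1(b) in $S$ and $T$, up to the factors stated in the abstract. Theorem 4 shows that timed controllers are harder: in its setting $d=1$, whatever the value of $S$.

### 4.2 Hidden Locks

Both proofs use a silent combination lock, as in [Krishnamurthy et al., 2016]. Here the combination is stored in the orders of magnitude of a few probabilities, which takes very few states.

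The world emits observations and picks a payment time, both independently of the actions and of the lock. Meanwhile a hidden finite automaton, the *detector*, reads the actions and runs $n$ tests in turn. It marks some time steps as *ticks* of the current test, and some ticks as *events*. The detector does not depend on the secret $\xi=(\xi_1,\dots,\xi_n)$.

Fix an integer $K\ge1$. Test $e$ works as follows.

- At each tick, a hidden bell rings with probability $\xi_e$.
- At each event, a hidden coin shows heads with probability $K^{-2}$. The test ends at the second head.
- The test is *passed* if the bell rang at least once and the number of events minus the number of rings never left $[-20K,20K]$.

Scoring a test takes $O(K)$ states. A failure sets a hidden flag and has no other effect.

The lock is *open* if all tests have been completed and passed by the payment time. The only reward comes at that time. It is Bernoulli with mean $1/2+\Delta$ if the lock is open, and mean $1/2$ otherwise.

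Each $\xi_e$ ranges over a geometric progression in $(0,1/2]$ with ratio $e^{1/K}$, and $\Xi$ is the product of these progressions. Let $g_\xi(\pi)$ be the probability that payment occurs within the trial with the lock open.

**Lemma 5.** *(i) For every policy, $\sum_{\xi\in\Xi}g_\xi(\pi)\le C_2^n$, where $C_2$ is an absolute constant.*

*(ii) Suppose the ticks of test $e$ are events independently with probability $\sigma$, where $|\sigma-\xi_e|\le\sigma/(2K)$. If run to completion, the test is passed with probability at least $2/5$.*

*Proof.* (i) Fix integers $\tau\ge j\ge1$, and let $b(u)=\Pr[\mathrm{Bin}(\tau,u)=j]$. This function is unimodal, and a beta integral gives $\int_0^1b(u)\,du/u=1/j$.

For $u\le1/2$ we also have $b(u)=O(j^{-1/2})$. If $\tau u<j/2$, this follows from Chebyshev's inequality. Otherwise the variance is at least $j/4$, and we use the standard bound on binomial point masses. Comparing a sum with an integral in $\log u$, we get

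$$\sum_{\xi_e}b(\xi_e)\le K/j+O(j^{-1/2}).$$

A completed test with $Y$ events can be passed only if its number of rings $j$ satisfies $j\ge1$ and $|j-Y|\le20K$. Whatever its number of ticks, its passing probabilities summed over $\xi_e$ are therefore at most

$$Z(Y)=\begin{cases}O(1+K^2/Y),&Y\ge40K,\\ O(K^2),&Y<40K.\end{cases}$$

The variable $Y$ is the waiting time for two heads. Thus $E[1/(Y-1)]=K^{-2}$ and $\Pr[Y<40K]\le(40/K)^2$. It follows that $E\,Z(Y)\le C_2$.

Draw $Y_1,\dots,Y_n$ for the tests in advance. Condition on these, on the payment time, on the observations and actions up to that time, and on the detector's other randomness. The law of all this does not depend on $\xi$, and only the bells remain random. The conditional probabilities of opening, summed over $\xi$, are at most $\prod_eZ(Y_e)$. The $Y_e$ are independent, so taking expectations proves (i).

(ii) The number $\tau$ of ticks has mean $2K^2/\sigma$. The running difference between events and rings is a martingale plus a drift of $\sigma-\xi_e$ per tick.

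The total drift has mean size at most $K$, so it exceeds $10K$ with probability at most $1/10$. The stopped martingale has variance at most $(\sigma+\xi_e)E\tau\le5K^2$. By Doob's inequality, its size ever exceeds $10K$ with probability at most $1/20$. Lastly, there are at least two events, so the bell stays silent with probability at most $(\sigma/(\sigma+\xi_e))^2\le4/9$. These three bounds sum to less than $3/5$. ∎

**Lemma 6.** *Suppose that for each $\xi\in\Xi$ some member of a class has $g_\xi\ge g$. If $|\Xi|\ge6C_2^n/g$ and $\varepsilon\le g/8$, then learning the class takes at least $g^2|\Xi|/(54C_2^n\varepsilon^2)$ trials.*

*Proof.* Take $\Delta=2\varepsilon/g\le1/4$. In world $\xi$, $V(\pi)$ is a constant plus $\Delta g_\xi(\pi)$, so a successful output has $g_\xi\ge g/2$. By Lemma 5(i), any one output succeeds for at most a third of the secrets.

We may tell the learner the payment times. Let $\mathbb P_\xi$ be the law of its $N$ trials and its output in world $\xi$. Let $\mathbb P_0$ be the law when $\Delta=0$, which does not depend on $\xi$. Averaged over $\xi$, the event of success for $\xi$ has probability at least $2/3$ under $\mathbb P_\xi$ and at most $1/3$ under $\mathbb P_0$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\xi)$ is at least $2/9$.

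Within a trial, the two laws differ only in the payment. Given what has been seen, its mean in world $\xi$ is $1/2+\Delta u$, where $u$ is the conditional probability that the lock is open. This contributes a divergence of

$$-\tfrac12\log(1-4\Delta^2u^2)\le3\Delta^2u .$$

A trial with policy $\pi$ thus contributes at most $3\Delta^2g_\xi(\pi)$ in expectation. By the chain rule and Lemma 5(i), the average divergence is at most $3\Delta^2C_2^nN/|\Xi|$. Comparing the two bounds gives the claim. ∎

### 4.3 A Problem without Observations

*Proof of Theorem 4.* Name one action 0. Every step is a tick, and every other action is an event. Take $K=1$, so that each test ends at its second event. A suitable absolute $C_1$ allows $n=\lfloor S/C_1\rfloor$ tests. The observation is constant, and the payment time is geometric with mean $\sqrt T$. Let each $\xi_e$ range over $[T^{-1/3},T^{-1/6}]$, so that $|\Xi|\ge(\frac16\log T)^n$.

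Consider the fixed action sequence that spaces the events of test $e$ by $\lceil1/\xi_e\rceil$ steps. The number of rings in that test has mean at most 3, and is zero with probability at most $e^{-2}$. It therefore lies between 1 and 20 with probability at least $2/3$, and then the test is passed.

All tests end within $O(T^{1/3})$ steps. The payment comes too early or too late with probability $O(T^{-1/6})$. For large $T$, Lemma 6 applies with $g=2^{-n}$. ∎

### 4.4 A $d$-dimensional Problem

For Theorem 3 the world must test every parameter of the controller. This includes the memory transitions, which it cannot see. We arrange for each memory value to produce nonzero actions on its own time scale, so that a small detector can read the memory from the actions.

*Proof of Theorem 3.* Put $v=T^{1/(20m+29)}$ and $t_0=v^{20m+20}$. Let $K\le\sqrt v$. The hypotheses allow us to assume that $v$ is large.

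*The secrets.* There are $n=d$ tests.

- For each observation $x$, memory value $i$, and action $a\ne0$, an *action test* has its secret in $[v^{-20i-1},v^{-20i}]$.
- For each $x$ and each ordered pair $i\ne j$, a *memory test* has its secret in $[v^{-3},v^{-2}]$.

Thus $|\Xi|\ge(K\log v)^d$. The controller intended for $\xi$ has

$$\pi_a(x,i,a)=\xi_{x,i,a},\qquad\pi_m(x,i,j)=\xi_{x,i,j}/t_0 .$$

Its remaining probability goes to action 0 and to keeping the memory unchanged.

*The world.* The trial has one phase for each $x$, during which $x$ is the only observation. Each phase ends with probability $v^{-20m-28}$ per step. Payment comes at the end of the last phase, after which the world enters an absorbing state. In phase $x$ the detector runs the tests for $x$ in turn and then waits. If the phase ends first, the failure flag is set.

Each test consists of rounds, and each round has up to three parts.

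1. *Reading.* A level starts at 1, and rises from $l<m$ to $l+1$ with probability $v^{-20l-10}$ per step. The first nonzero action ends this part. The level at that time is the reading.
2. *Marking.* In action test $(x,i,a)$, if the reading is $i$, all following steps up to the next use of $a$ are ticks, and that use is an event. In memory test $(x,i,j)$, if the previous reading of this test was $i$, the last step of the present reading is a tick. It is an event if the present reading is $j$.
3. *Resting.* The detector waits for a geometric time with mean $t_0$.

The laws of this world do not depend on time, and it has at most $C_3K$ states, with $C_3$ depending only on $|X|$, $|A|$, and $m$. We take $K=\lfloor S/C_3\rfloor$. The hypothesis $C\le S\le T^c$ ensures that $1\le K\le\sqrt v$.

*An ideal test.* Run the intended controller, and condition on everything before the start of some test. First consider an ideal version of that test, in which the phase never ends, the memory moves only during rests, and each reading equals the memory.

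Write the one-step memory matrix as $I+M$, so that $\|M\|_\infty=O(v^{-2}/t_0)$. Since $I+M$ is stochastic, telescoping gives

$$\|(I+M)^t-I-tM\|_\infty\le t^2\|M\|_\infty^2 .$$

Averaging over the length of a rest shows that successive readings form a Markov chain with matrix $H=I+t_0M+O(v^{-4})$. In particular, for $i\ne j$,

$$H_{ij}=\xi_{x,i,j}\,\big(1+O(1/v)\big).$$

The ticks are therefore events independently, with probability $\xi_{x,i,a}$ in an action test and $H_{ij}$ in a memory test. As $K\le\sqrt v$, Lemma 5(ii) shows that the ideal test is passed with probability at least $2/5$.

Every entry of $H$ is at least $v^{-3}/2$. From any starting point, the next three rounds thus contain an event with probability at least $v^{-6}/4$. The test needs $2K^2\le2v$ events on average. It therefore lasts $O(v^7)$ rounds and $O(v^7t_0)$ steps in expectation.

*The real test.* Couple the real test to the ideal one until a reading is wrong, the memory moves outside a rest, or the phase ends. Consider a round that starts with memory $i$.

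- The level needs $O(v^{20i-10})$ steps on average to reach $i$, and nonzero actions have probability $O(v^{-20i})$ per step. So the reading is too low with probability $O(v^{-10})$.
- The reading lasts at most $v^{20i+1}$ steps on average, and the level leaves $i$ with probability at most $v^{-20i-10}$ per step. So it is too high with probability $O(v^{-9})$.
- Reading and marking last $O(v^{20m+1})$ steps on average. So the memory moves during them with probability $O(v^{-21})$.

Summed over the rounds, these faults have probability $O(v^{-2})$. The phase ends during the test with probability $O(v^7t_0v^{-20m-28})=O(1/v)$. Hence the real test is completed and passed with conditional probability at least $1/3$.

All $d$ tests are then passed with probability at least $3^{-d}$. By Markov's inequality, the payment falls after time $T$ with probability $O(1/v)$. Lemma 6 applies with $g=4^{-d}$ and $|\Xi|\ge c(S\log T)^d$. ∎

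## 5 Conclusion

In a world of bounded size, each parameter of a stationary controller costs one factor of $\log T$. No algorithm avoids this cost, even for parameters that only govern the controller's private memory. It can be met without adaptive exploration and without storing histories. Equation 2 also has two properties that [Shelton, 2001] sought: an error bound that can be computed in advance, and a number of terms that does not grow as more trials are run. The price is that it selects its own sampling policies, whereas importance sampling accepts any that are given.

Three gaps remain. At the rate $\varepsilon^{-2}$, our bounds on the cost of hidden states are $S^d$ and $S^{3d}$. For timed controllers, we place the exponent of $\log T$ only between the orders $S$ and $S^2m(S|A|+|X|)$, and we have not treated memory that grows with $T$. Finally, our results count trials rather than computation. We give no efficient way to construct the list of timed controllers or to maximize the resulting estimate.
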